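\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}

\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}

\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\image}{image}
\DeclareMathOperator{\cone}{cone}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\bm{x}}
\newcommand{\Om}{\bm{\Omega}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\def\qed{\hfill\rule{.1in}{.1in}}

\begin{document}
\title{Integral Feedback Attains Gradient-Flow Rates in Distributed Optimization with Smooth Convex Local Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Mou and Anderson showed that a constant gain integral feedback law solves distributed convex problems with local linear equations. Their theorem gives no rate in general, and an exponential rate when the total cost is strongly convex at the optimum. We strengthen both conclusions and allow smooth convex local inequalities. Under convexity and Slater's condition, the objective, feasibility and consensus errors of the current states are $o(1/t)$, whereas the general theory of primal--dual methods gives $o(1/\sqrt t)$. If the total cost has quadratic growth on the feasible set, the data are $C^3$, and each agent's own constraints are regular, then every trajectory converges exponentially. Neither minimizers nor multipliers need be unique, and the primal--dual error bound used in earlier analyses may fail. The rate $o(1/t)$ is sharp. If one constraint function is only $C^1$, no exponent above $1/2$ can be guaranteed, even for two agents in $\R^3$.
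\end{abstract}

\begin{IEEEkeywords}
Distributed Optimization; Integral Feedback; Local Constraints; Convergence Rate.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{N}{etworked} agents often have to agree on a decision whose cost and constraints are spread among them. Since each agent communicates only with its neighbors, one may ask how much speed is lost relative to a central processor that holds all the data. The natural benchmark is the projected gradient flow. It reduces a convex cost at the rate $o(1/t)$, and it converges exponentially when the cost grows quadratically away from its minimizers on the feasible set.

Early distributed methods reconcile consensus with local descent through a diminishing gain \cite{NOP}. Integral action makes a constant gain possible \cite{WE,KCM}, also in the presence of local convex sets \cite{ZYH}. Our starting point is the law of Wang, Mou and Anderson \cite{WMA}, in which the integral state is never transmitted. For local linear equations and convex costs with Lipschitz gradients, \cite[Theorem 1]{WMA} proves convergence to a minimizer. The convergence is exponential if the total cost is strongly convex at that minimizer. General local constraints are left there as future work.

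For merely convex problems, the standard guarantees for constant gain primal--dual methods are $O(1/t)$ for time averages \cite{BCL}, but only $O(1/\sqrt t)$ or $o(1/\sqrt t)$ for the residual of the current state \cite{SLWY,DY1,LY}. The exponent $1/2$ is tight for splitting methods, by examples that are infinite-dimensional \cite{DY1} or depend on the time horizon \cite{CSYZZ}. The closest faster result known to us is due to Davis and Yin \cite{DY2}. They obtain $o(1/k)$ for Douglas--Rachford splitting with a small step when one of the two functions is smooth. This does not cover our problem, in which both the consensus requirement and the local constraints are nonsmooth terms. Faster rates are also available for different, inertial dynamics with time-varying coefficients \cite{He}.

Exponential convergence without strong convexity has been obtained from metric subregularity of the primal--dual map \cite{LWY}, that is, from an error bound stating that the distance to the equilibria is at most a multiple of the residual. Related results use the restricted secant inequality for unconstrained problems \cite{YZYJC}, or structured costs with polyhedral or group lasso terms \cite{OPJ}. With curved constraints, the available results assume strong convexity \cite{TQL,LZLH,YX}, or else metric subregularity or a condition implying it \cite{AW,DLY}. However, quadratic growth on a curved feasible set does not imply this error bound. It fails at the so-called critical multipliers \cite{IS}, which can appear when the boundaries of two agents' sets are tangent. Table~\ref{tab} summarizes the comparison.

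We keep the law of \cite{WMA}, with its unit gains and $n$-dimensional messages, and read its projection as a projection onto a tangent cone. Our contributions are as follows.
(\textbf{i}) For smooth convex costs and constraints, all errors of the current states are $o(1/t)$. No growth condition, strict complementarity or independence of constraint gradients is needed. To our knowledge this rate is new for the law of \cite{WMA} even with linear constraints.
(\textbf{ii}) For $C^3$ data and individually regular local sets, quadratic growth on the feasible set gives exponential convergence of every trajectory, whether or not the error bound holds.
(\textbf{iii}) For polyhedral constraints, growth of any order gives the rate of the gradient flow.
(\textbf{iv}) The rate in (i) is sharp, and the Lipschitz continuity of the constraint gradients cannot be weakened to continuity.

Section II formulates the problem, and Section III states the algorithm and the results. The proofs are in Section IV. Section V gives an example without an error bound, and Section VI concludes.

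\noindent\emph{Notation}: Norms and inner products are Euclidean. We write $\col\{\cdot\}$ for a stack of vectors, $\bm 1_m$ for the vector of $m$ ones, and $\otimes$ for the Kronecker product. For a closed convex set $S$, the normal cone at $x$ is $N_S(x)$; it is empty for $x\notin S$. The letter $C$ denotes positive constants that do not depend on time and may change from line to line.

\begin{table}[t]
\caption{Comparison with existing guarantees}\label{tab}
\centering
\begin{tabular}{c|c|c|c}
\hline\hline
\textbf{Result} & \textbf{Local constraints} & \textbf{Current state, convex case} & \textbf{Condition for exponential rate}\\ \hline
This paper & Smooth convex & $o(1/t)$, sharp & Quadratic growth (with Assumption \ref{a3} if curved)\\ \hline
\cite{WMA} & Linear equations & No rate & Sum strongly convex at the optimum\\ \hline
\cite{ZYH} & Closed convex & No rate & ---\\ \hline
\cite{SLWY} (discrete) & Closed convex & Residual $o(1/\sqrt k)$ & ---\\ \hline
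\cite{YZYJC} & None & --- & Restricted secant inequality\\ \hline
\cite[Theorems 1, 2]{OPJ} & Polyhedral & No rate & Each cost strongly convex in a linear image\\ \hline
\cite{YX} (discrete) & Closed convex & --- & Each cost strongly convex, and calmness\\ \hline
\end{tabular}
\end{table}

\section{Problem Formulation}
There are $m\ge2$ agents on a connected undirected graph $\mathbb G$, and $\mathcal N_i$ is the set of neighbors of agent $i$. Agent $i$ knows a convex cost $f_i:\R^n\to\R$ and a set
\[
\Omega_i=\{x\in\R^n:\ A_ix=b_i,\ \ c_{ik}(x)\le0\ \text{for all }k\},
\]
defined by finitely many convex functions $c_{ik}:\R^n\to\R$. The agents must solve
\begin{equation}\label{prob}
\text{minimize}\quad F(x)=\sum_{i=1}^m f_i(x)\qquad\text{subject to}\quad x\in\Omega=\bigcap_{i=1}^m\Omega_i .
\end{equation}
We denote the optimal value by $F^*$ and the set of minimizers by $X^*$.

\begin{remark}
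The problem of \cite{WMA} is the case with no inequalities. Constraints of different agents may be redundant or tangent to each other, and $X^*$ may be unbounded.
\end{remark}

\section{The Algorithm and Main Result}
\subsection{Preliminary Results}
Besides standard convex analysis \cite{Roc}, we use the following results.

\noindent\textbf{Monotone flows} \cite[Theorem 3.1]{Bre}: Let $M$ be maximal monotone and $M(z(0))\ne\emptyset$. Then $\dot z\in-M(z)$ has a unique solution on $[0,\infty)$, which is Lipschitz. At every $t$ its right derivative is the element of least norm of $-M(z(t))$, and the norm of this derivative is nonincreasing. Below, $\dot z$ means the right derivative.

\noindent\textbf{Hoffman's bound} \cite{Hof}: For a consistent finite system of linear equations and inequalities, the distance from any point to the solution set is at most a constant times the largest violation at that point.

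\noindent\textbf{Robinson's bound} \cite{Rob}: Suppose the graph of a set-valued map $M_0$ is a finite union of polyhedra and $M_0^{-1}(0)\neq\emptyset$. Then there are $C,\epsilon>0$ such that $\dist(\zeta,M_0^{-1}(0))\le C\dist(0,M_0(\zeta))$ whenever $\dist(0,M_0(\zeta))\le\epsilon$. After enlarging $C$, the inequality therefore holds on any given bounded set.

\subsection{The update and main result}
Let $\mathcal P_i[x_i;\cdot]$ be the projection onto the tangent cone of $\Omega_i$ at $x_i$. Starting from any $x_i(0)\in\Omega_i$, agent $i$ runs
\begin{equation}\label{alg}
\dot x_i=\mathcal P_i\Big[x_i;\ -\nabla f_i(x_i)-\sum_{j\in\mathcal N_i}(x_i-x_j)-\int_0^t\sum_{j\in\mathcal N_i}(x_i-x_j)\,ds\Big].
\end{equation}

\begin{remark}
Without inequalities the tangent cone is $\ker A_i$, and \eqref{alg} is exactly the update of \cite{WMA}. Projection onto tangent cones is a standard way to treat convex sets; see \cite{ZYH}. Only $x_i$ is transmitted.
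\end{remark}

\begin{assumption}\label{a1}
All $f_i$ and $c_{ik}$ are convex and have locally Lipschitz gradients. The set $X^*$ is nonempty. There is $\hat x\in\Omega$ with $c_{ik}(\hat x)<0$ for every $c_{ik}$ that is not affine.
\end{assumption}

\begin{assumption}[Growth of order $p\ge2$]\label{a2}
For every $x^*\in X^*$ there is $\omega>0$ such that $F(x)-F^*\ge\omega\dist(x,X^*)^p$ for all $x\in\Omega$ near $x^*$.
\end{assumption}

\begin{assumption}\label{a3}
All $f_i$ and $c_{ik}$ are $C^3$. For each agent $i$, either all $c_{ik}$ are affine, or at every $x^*\in X^*$ the rows of $A_i$ and the vectors $\nabla c_{ik}(x^*)$ with $c_{ik}(x^*)=0$ are linearly independent.
\end{assumption}

We measure the error by
\[
\mathcal E(t)=\max_{i,j}\Big\{|F(x_i(t))-F^*|+\dist(x_i(t),\Omega)+\|x_i(t)-x_j(t)\|+\|\dot x_i(t)\|\Big\}.
\]

\begin{theorem}\label{thm}
Let $\mathbb G$ be connected and undirected, and let Assumption \ref{a1} hold. Then \eqref{alg} has a unique solution, and all $x_i(t)$ converge to a common point $x^*\in X^*$. Moreover:
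\begin{enumerate}
\item[(a)] $\mathcal E(t)=o(1/t)$. Also $\mathcal E(t)\le C/t$ for all $t>0$, with one constant $C$ for each bounded set of initial states.
\item[(b)] If Assumption \ref{a2} holds with $p=2$ and Assumption \ref{a3} holds, then $\|x_i(t)-x^*\|$ and $\mathcal E(t)$ decay exponentially.
\item[(c)] If all constraints are affine and Assumption \ref{a2} holds, then $\|x_i(t)-x^*\|$ decays exponentially for $p=2$, and is $O(t^{-1/(p-2)})$ for $p>2$. For arbitrary constraints, it decays exponentially if $F$ is strongly convex at a minimizer $x^*$ in the sense of \cite{WMA}, that is, $\ip{\nabla F(x)-\nabla F(x^*)}{x-x^*}\ge\omega\|x-x^*\|^2$ for some $\omega>0$ and all $x$.
\end{enumerate}
\end{theorem}

\begin{remark}
Assumption \ref{a3} concerns each agent separately and says nothing about how the sets of different agents meet. By Slater's condition, its independence requirement is automatic for an agent that holds a single inequality and no equation. The constants in (b) and (c) may depend on the trajectory, so we do not claim the global exponential stability stated in \cite{WMA} for its special case. Section V shows that such uniformity is false in the setting of (b). The last statement of (c) is of a known type (compare \cite{LWY,YX}); it is included to show that the hypothesis of \cite{WMA} does not need Assumption \ref{a3}.
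\end{remark}

\begin{proposition}\label{prop}
Let $\varepsilon:[0,\infty)\to(0,\infty)$ be any function that tends to zero at infinity.
\begin{enumerate}
\item[(a)] There is an unconstrained problem with $n=1$ that satisfies Assumption \ref{a1}, and a solution of \eqref{alg}, for which $\limsup_{t\to\infty}t\,(F(x_i(t))-F^*)/\varepsilon(t)=\infty$.
\item[(b)] There is a problem with $m=2$, $n=3$, linear costs, one linear equation and one convex $C^1$ inequality, which has a minimizer and a Slater point, and a solution of \eqref{alg}, for which
\[
\limsup_{t\to\infty}\frac1{\varepsilon(t)}\int_t^\infty\|x_1(s)-x_2(s)\|^2ds=\infty .
\]
\end{enumerate}
\end{proposition}

\begin{remark}
With $\varepsilon(t)=1/\log(2+t)$, part (b) gives one fixed problem whose consensus error is not $O(t^{-1/2-\alpha})$ for any $\alpha>0$. Thus Theorem \ref{thm}(a) depends on the smoothness of the constraints and does not follow from finite dimensionality. Part (a) is the known sharpness of $o(1/t)$ for gradient flows \cite{SW}; we include its short proof.
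\end{remark}

\section{Analysis}
The main idea is that smooth constraints force quadratic growth in the \emph{integral state}, however flat the costs are. The proportional term controls the second derivative of that state. Interpolating between the two controls its first derivative, which is the consensus error. Assumption \ref{a1} is in force until Section \ref{sec:sharp}.

\subsection{Steady-state Analysis}
Let $\x=\col\{x_1,\dots,x_m\}$, $f(\x)=\sum_if_i(x_i)$ and $\Om=\Omega_1\times\dots\times\Omega_m$. Let $L$ be the Laplacian of $\mathbb G$, and put $B=(L\otimes I_n)^{1/2}$. Then $\|B\x\|^2$ is the sum of $\|x_i-x_j\|^2$ over the edges. Hence $\|x_i-x_j\|\le C\|B\x\|$ for all $i,j$, and $\image B=\{\bm y:\sum_iy_i=0\}$. Define
\[
\lambda(t)=\int_0^tB\x\,ds,\qquad z=(\x,\lambda),\qquad \Lag(\x,\lambda)=f(\x)+\tfrac12\|B\x\|^2+\ip{\lambda}{B\x}-F^* .
\]
The stacked integral terms of \eqref{alg} equal $B\lambda$. Consider the inclusion
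\begin{equation}\label{inc}
\dot z\in-M(z),\qquad M(z)=\big(\nabla f(\x)+B^2\x+B\lambda+N_{\Om}(\x),\ -B\x\big).
\end{equation}
The map $M$ is the sum of a continuous monotone map and a normal cone map, so it is maximal monotone. More precisely,
\begin{equation}\label{mono}
\ip{w-w'}{z-z'}\ge\|B(\x-\x')\|^2\qquad\text{for }w\in M(z),\ w'\in M(z').
\end{equation}
By Moreau's decomposition, the projection of a vector $v$ onto a tangent cone is the element of least norm of $v-N$, where $N$ is the normal cone. So \eqref{alg} is equivalent to \eqref{inc} with $\lambda(0)=0$, and it has a unique solution. To permit time shifts, we study \eqref{inc} with arbitrary $\lambda(0)$. The residual
\[
r(t)=\|\dot z(t)\|=\dist(0,M(z(t)))=\big(\|\dot\x\|^2+\|B\x\|^2\big)^{1/2}
\]
is nonincreasing. By Slater's condition \cite[Corollary 23.7.1 and Theorem 23.8]{Roc},
\begin{equation}\label{normal}
N_{\Omega_i}(x)=\image A_i^\top+\cone\{\nabla c_{ik}(x):c_{ik}(x)=0\}\quad(x\in\Omega_i),\qquad N_\Omega=\sum_iN_{\Omega_i}.
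\end{equation}

\begin{lemma}\label{l1}
The set of equilibria is $Z^*=\{\bm1_m\otimes x^*:x^*\in X^*\}\times\Lambda^*$. Here $\Lambda^*$ is a nonempty polyhedron, and for every $\x^*=\bm1_m\otimes x^*$ with $x^*\in X^*$,
\begin{equation}\label{Lam}
\Lambda^*=\{\lambda:-\nabla f(\x^*)-B\lambda\in N_{\Om}(\x^*)\}.
\end{equation}
Furthermore, let $S$ be $\Omega$ or one of the $\Omega_i$. On any bounded set, $\dist(x,S)$ is at most $C$ times the largest violation at $x$ of the constraints defining $S$.
\end{lemma}

\noindent\textbf{Proof:} A point $z$ is an equilibrium exactly when $\x=\bm1_m\otimes u$ with $u\in\Omega$ and $-\nabla f(\x)-B\lambda\in N_{\Om}(\x)$. By the description of $\image B$, such a $\lambda$ exists exactly when $-\nabla F(u)\in\sum_iN_{\Omega_i}(u)$, that is, when $u\in X^*$. The equilibria are the saddle points of $\Lag$ on $\Om\times\R^{mn}$, so they form a product set. The set \eqref{Lam} is a polyhedron by \eqref{normal}.

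For the last claim, let $v$ be the largest violation at $x$. Hoffman's bound gives a point $x'$ within $Cv$ of $x$ that satisfies the affine constraints of $S$. It violates the other constraints, if there are any, by at most $v'=Cv$. Let $s>0$ be their smallest slack at $\hat x$. By convexity, $(sx'+v'\hat x)/(s+v')$ lies in $S$, and it is within $Cv$ of $x$. \qed

\subsection{Energy estimates}
The next lemma collects general facts about saddle flows. Identity \eqref{ident} is the Lagrangian identity of the Arrow--Hurwicz system; see \cite{Nie}. The proof is valid for arbitrary closed convex sets $\Omega_i$, provided an equilibrium exists.

\begin{lemma}\label{l2}
Every solution of \eqref{inc} converges to a point $z_\infty\in Z^*$, and $r(t)\to0$. For any $z^*=(\x^*,\lambda^*)\in Z^*$, put $D(t)=\|z(t)-z^*\|$. Then
\begin{gather}
\Lag(\x,\lambda^*)+\ip{\dot z}{z-z^*}\le\Lag(\bm u,\lambda)+\ip{\dot\x}{\bm u-\x^*}\qquad\text{for all }\bm u\in\Om,\label{evi}\\
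\tfrac12\|B\x\|^2\le\Lag(\x,\lambda^*)\le-\tfrac12\tfrac{d}{dt}D^2\le rD,\label{fejer}\\
\int_t^\infty\|\ddot\lambda\|^2ds\le\tfrac12r(t)^2,\label{second}\\
\int_t^{t'}r^2ds=\Lag(z(t))-\Lag(z(t'))+2\int_t^{t'}\|\dot\lambda\|^2ds,\label{ident}\\
J(t):=\int_t^\infty r^2ds\le r(t)D(t)+2\int_t^\infty\|\dot\lambda\|^2ds\le r(t)D(t)+2D(t)^2.\label{J}
\end{gather}
\end{lemma}

\noindent\textbf{Proof:} The vector $-\dot\x$ is a subgradient at $\x$ of the restriction of $\Lag(\cdot,\lambda)$ to $\Om$. Thus
\begin{equation}\label{sub}
\Lag(\x,\lambda)\le\Lag(\bm u,\lambda)+\ip{\dot\x}{\bm u-\x}\qquad\text{for all }\bm u\in\Om .
\end{equation}
Substituting $\Lag(\x,\lambda)=\Lag(\x,\lambda^*)+\ip{\dot\lambda}{\lambda-\lambda^*}$ gives \eqref{evi}. The point $\x^*$ minimizes $f+\ip{\lambda^*}{B\,\cdot}$ on $\Om$, with value $F^*$. This is the first inequality of \eqref{fejer}. The second is \eqref{evi} with $\bm u=\x^*$, since $\Lag(\x^*,\lambda)=0$, and the third is the Cauchy--Schwarz inequality. In particular, the distance to each equilibrium is nonincreasing, and $\int_t^\infty\|\dot\lambda\|^2ds\le D(t)^2$.

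Applying \eqref{mono} to $z(s+h)$ and $z(s)$ and integrating yields
\[
\int_t^\infty\|B(\x(s+h)-\x(s))\|^2ds\le\tfrac12\|z(t+h)-z(t)\|^2 .
\]
Divide by $h^2$ and let $h\downarrow0$. As $\ddot\lambda=B\dot\x$ almost everywhere, Fatou's lemma gives \eqref{second}.

Since $\dot\x$ is the projection of $-\nabla_{\x}\Lag$ onto a convex cone, $\ip{\nabla_{\x}\Lag}{\dot\x}=-\|\dot\x\|^2$. So $\frac d{dt}\Lag(z)=-\|\dot\x\|^2+\|\dot\lambda\|^2$, which is \eqref{ident}. The solution is bounded, hence $J(0)<\infty$, and the monotone function $r$ tends to zero. The graph of $M$ is closed, so any cluster point of $z(t)$ is an equilibrium. The distance to it is nonincreasing, so it is the limit. Finally, let $t'\to\infty$ in \eqref{ident}. We have $\Lag(z_\infty)=0$, and \eqref{sub} with $\bm u=\x^*$ gives $\Lag(z(t))\le r(t)D(t)$. This proves \eqref{J}. \qed

\subsection{Behavior of the integral state}
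Write $d=\dist(\lambda,\Lambda^*)$. We first show that the dual problem always has quadratic growth.

\begin{lemma}\label{l3}
Fix $x^*\in X^*$ and a bounded set of vectors $\lambda$. There are $\kappa,C>0$ such that for each $\lambda$ in this set, some $\bm u\in\Om$ satisfies
\[
\|\bm u-\x^*\|\le Cd,\qquad \Lag(\bm u,\lambda)\le-\kappa d^2 .
\]
\end{lemma}

\noindent\textbf{Proof:} Put $\bm g=\nabla_{\x}\Lag(\x^*,\lambda)=\nabla f(\x^*)+B\lambda$. Let $\bm w$ be the projection of $-\bm g$ onto the tangent cone of $\Om$ at $\x^*$. Then $\ip{\bm g}{\bm w}=-\|\bm w\|^2$ and $\|\bm w\|=\dist(-\bm g,N_{\Om}(\x^*))$. This normal cone is polyhedral, so \eqref{Lam} and Hoffman's bound give
\[
d/C\le\|\bm w\|\le\|B\|\,d .
\]
The vectors $\bm g$ and $\bm w$ stay bounded. Hence there is $s_0>0$, independent of $\lambda$, such that for $0<s\le s_0$ the point $x^*+sw_i$ satisfies those inequalities of agent $i$ that are inactive at $x^*$. It also satisfies the equations, because $A_iw_i=0$. For an active inequality, $\ip{\nabla c_{ik}(x^*)}{w_i}\le0$, so the violation is at most $Cs^2\|\bm w\|^2$. By Lemma \ref{l1}, there is $\bm u\in\Om$ with $\|\bm u-\x^*-s\bm w\|\le Cs^2\|\bm w\|^2$. Therefore
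\[
\Lag(\bm u,\lambda)\le\ip{\bm g}{\bm u-\x^*}+C\|\bm u-\x^*\|^2\le-s\|\bm w\|^2+Cs^2\|\bm w\|^2,
\]
with $C$ independent of $s$ and $\lambda$. It remains to fix $s\le s_0$ with $Cs\le1/2$. \qed

\smallskip
Lemma \ref{l3} gives no control of motion parallel to $\Lambda^*$. For this we adapt the classical argument that a monotone flow has finite length when its equilibria have an interior point \cite{Bre}. Let $q(t)$ be the projection of $\lambda(t)$ onto $\Lambda^*$.

\begin{lemma}\label{l4}
For initial states in a given bounded set, $\int_t^\infty\|\dot q\|\,ds\le C\|z(t)-z_\infty\|$.
\end{lemma}

\noindent\textbf{Proof:} Let $\Pi$ be the orthogonal projection onto the subspace parallel to the affine hull of $\Lambda^*$. The point $q$ is a $1$-Lipschitz function of $\Pi\lambda$, so $\|\dot q\|\le\|\Pi\dot\lambda\|$ almost everywhere. Fix $z^\circ=(\x^\circ,\lambda^\circ)\in Z^*$ with $\lambda^\circ$ in the relative interior of $\Lambda^*$. Choose $\rho>0$ such that $\lambda^\circ+v\in\Lambda^*$ whenever $v\in\image\Pi$ and $\|v\|\le\rho$. For these $v$, \eqref{fejer} gives
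\[
0\le\Lag(\x,\lambda^\circ+v)=\Lag(\x,\lambda^\circ)+\ip{v}{\dot\lambda}.
\]
Hence $\rho\|\Pi\dot\lambda\|\le\Lag(\x,\lambda^\circ)$. Integrating and using \eqref{fejer} again, we obtain
\[
\rho\int_t^\infty\|\dot q\|\,ds\le\tfrac12\big(\|z(t)-z^\circ\|^2-\|z_\infty-z^\circ\|^2\big)\le\|z(0)-z^\circ\|\,\|z(t)-z_\infty\| .
\]
This proves the claim. \qed

\smallskip
The following estimate is the key step. It has the form of the smoothing inequality for gradient flows \cite[Theorem 3.2]{Bre}, although \eqref{inc} is not a gradient flow.

\begin{lemma}\label{l5}
Fix $z^*\in Z^*$ and $R>0$. There is $K$ such that every solution with $D_0:=\|z(0)-z^*\|\le R$ satisfies $r(t)\le KD_0/t$ for all $t>0$.
\end{lemma}

\noindent\textbf{Proof:} We may assume $D_0>0$. Constants depend only on the problem, $z^*$ and $R$. We claim that
\begin{equation}\label{claim}
J(t)\le C_1D_0\,r(t)\qquad\text{for all }t\ge0 .
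\end{equation}
If $r(t)\ge D_0$, this follows from \eqref{J}. Suppose $r(t)<D_0$, so that $J(t)\le3D_0^2$. At each time, insert the point $\bm u$ of Lemma \ref{l3} into \eqref{evi}. Since $\Lag(\x,\lambda^*)\ge0$,
\begin{equation}\label{dual}
\kappa d^2\le-\ip{\dot z}{z-z^*}+Crd .
\end{equation}
Using $Crd\le\frac\kappa2d^2+C'r^2$ and integrating gives
\begin{equation}\label{dint}
\int_t^\infty d^2ds\le C\big(D_0^2+J(t)\big)\le CD_0^2 .
\end{equation}
We now integrate by parts, as in the Hardy--Littlewood inequality for an intermediate derivative, but relative to the moving point $q$. The functions $\dot\lambda=B\x$ and $\lambda-q$ are Lipschitz and tend to zero, and $\|\lambda-q\|=d$. Thus
\begin{align*}
\int_t^\infty\|\dot\lambda\|^2ds
&=-\ip{\dot\lambda(t)}{\lambda(t)-q(t)}-\int_t^\infty\ip{\ddot\lambda}{\lambda-q}\,ds+\int_t^\infty\ip{\dot\lambda}{\dot q}\,ds\\
&\le r(t)D_0+\Big(\int_t^\infty\|\ddot\lambda\|^2ds\Big)^{1/2}\Big(\int_t^\infty d^2ds\Big)^{1/2}+r(t)\int_t^\infty\|\dot q\|\,ds .
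\end{align*}
By \eqref{second}, \eqref{dint}, Lemma \ref{l4} and $\|z(t)-z_\infty\|\le2D_0$, the right side is at most $CD_0r(t)$. Substitution into \eqref{J} proves \eqref{claim}.

It follows that $\dot J=-r^2\le-J^2/(C_1D_0)^2$ almost everywhere, so $J(t)\le(C_1D_0)^2/t$. Since $r$ is nonincreasing, $\frac t2r(t)^2\le J(t/2)$. Hence $r(t)\le2C_1D_0/t$. \qed

\subsection{Change of coordinate frame}
For Theorem \ref{thm}(b), a state with small residual need not be comparably close to an equilibrium. It is, however, close to a point whose residual is of second order.

\begin{lemma}\label{l6}
Let Assumption \ref{a3} hold and fix $z^*\in Z^*$. For $z\in\Om\times\R^{mn}$ sufficiently near $z^*$, put $\delta=\|z-z^*\|$ and $r=\dist(0,M(z))$. There is $\bar z=(\bar\x,\bar\lambda)\in\Om\times\Lambda^*$ with
\[
\|z-\bar z\|\le C(r+\delta^2),\qquad\dist(0,M(\bar z))\le C\delta^2,
\]
where $C$ does not depend on $z$.
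\end{lemma}

\noindent\textbf{Proof:} We flatten each local set separately. There are $C^3$ local diffeomorphisms $\Psi_i$ with $\Psi_i(0)=x^*$, Jacobian $\Psi_i'(0)=I$, and
\begin{equation}\label{chart}
A_i\Psi_i(\xi_i)-b_i=A_i\xi_i,\qquad c_{ik}(\Psi_i(\xi_i))=\ip{\nabla c_{ik}(x^*)}{\xi_i}\quad\text{whenever }c_{ik}(x^*)=0 .
\end{equation}
If the constraints of agent $i$ are affine, take $\Psi_i(\xi_i)=x^*+\xi_i$. Otherwise, complete $A_ix-b_i$ and the active $c_{ik}$, by affine functions vanishing at $x^*$, to a map $\Theta_i:\R^n\to\R^n$ with invertible $\Theta_i'(x^*)$. Then take $\Psi_i(\xi_i)=\Theta_i^{-1}(\Theta_i'(x^*)\xi_i)$.

Let $\Psi(\xi)=\col\{\Psi_1(\xi_1),\dots,\Psi_m(\xi_m)\}$, and let $\T$ be the tangent cone of $\Om$ at $\x^*$, which is polyhedral. For small $\xi$, \eqref{chart} shows that $\Psi(\xi)\in\Om$ if and only if $\xi\in\T$. Differentiating \eqref{chart} and using \eqref{normal} gives
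\[
\Psi'(\xi)^\top N_{\Om}(\Psi(\xi))=N_\T(\xi).
\]

Put $\bm g=\nabla f(\x^*)+B\lambda^*$. By \eqref{normal} and \eqref{Lam}, $-\bm g=\nabla\psi(\x^*)$ for some linear combination $\psi$ of the entries of $A_ix_i-b_i$ and the active $c_{ik}(x_i)$, in which the latter have nonnegative coefficients. By \eqref{chart}, $\psi(\Psi(\xi))=-\ip{\bm g}{\xi}$. The function $h=\Lag(\cdot,\lambda^*)+\psi$ is convex and $C^3$, and $\nabla h(\x^*)=0$. Its Hessian $H$ at $\x^*$ is positive semidefinite. For $\zeta=(\xi,\eta)$, let $Z(\zeta)=(\Psi(\xi),\lambda^*+\eta)$. Then
\[
\Lag(Z(\zeta))=h(\Psi(\xi))+\ip{\bm g}{\xi}+\ip{\eta}{B\Psi(\xi)} .
\]
Differentiating this identity and expanding at $\zeta=0$ yields
\begin{equation}\label{lin}
\diag\{\Psi'(\xi)^\top,I\}\,M(Z(\zeta))=M_0(\zeta)+O(\|\zeta\|^2),\qquad M_0(\zeta)=\big(\bm g+H\xi+B\eta+N_\T(\xi),\,-B\xi\big),
\end{equation}
where the remainder is a single vector.

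The graph of $M_0$ is a finite union of polyhedra, and $0\in M_0(0)$. Write $z=Z(\zeta)$, and let $\bar\zeta=(\bar\xi,\bar\eta)$ be a zero of $M_0$ nearest to $\zeta$. Then $\|\bar\zeta\|\le2\|\zeta\|\le C\delta$. By \eqref{lin} and Robinson's bound, $\|\zeta-\bar\zeta\|\le C(r+\delta^2)$. So $\bar z=Z(\bar\zeta)$ satisfies the first estimate, and \eqref{lin} at $\bar\zeta$ gives the second.

It remains to show that $\bar\lambda\in\Lambda^*$. We have $B\bar\xi=0$ and $\bm g+H\bar\xi+B\bar\eta+\bm\nu=0$ for some $\bm\nu\in N_\T(\bar\xi)$. As $\T$ is a cone, $\bm\nu\in N_{\Om}(\x^*)$ and $\ip{\bm\nu}{\bar\xi}=0$. Taking the inner product with $\bar\xi$ gives $\ip{\bm g}{\bar\xi}+\ip{H\bar\xi}{\bar\xi}=0$. Both terms are nonnegative, the first because $-\bm g\in N_{\Om}(\x^*)$ and $\bar\xi\in\T$. Hence $H\bar\xi=0$. Therefore $-\nabla f(\x^*)-B\bar\lambda=\bm\nu$, and \eqref{Lam} applies. \qed

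\subsection{Proof of Theorem \ref{thm}}
Existence and uniqueness were shown above, and convergence follows from Lemmas \ref{l1} and \ref{l2}. Write $z_\infty=(\x^*,\lambda_\infty)$ and $\delta(t)=\|z(t)-z_\infty\|$. The function $\delta$ is nonincreasing and tends to zero.

\smallskip
\noindent\textbf{The convex rate, part (a):} Fix any equilibrium $z^*$. Solutions starting in a bounded set stay in a bounded set. On it, $\|x_i-x_j\|\le Cr$. Since $x_j\in\Omega_j$ for all $j$, Lemma \ref{l1} gives $\dist(x_i,\Omega)\le Cr$. Also $|F(x_i)-f(\x)|\le Cr$, and \eqref{fejer} gives
\[
|f(\x)-F^*|\le\Lag(\x,\lambda^*)+\|\lambda^*\|\|B\x\|+\tfrac12\|B\x\|^2\le Cr .
\]
Thus $\mathcal E\le Cr$, and Lemma \ref{l5} gives the uniform bound $C/t$. Next, apply Lemma \ref{l5} with $z^*=z_\infty$ to the time shifts of one solution. This gives
\begin{equation}\label{shift}
r(t+s)\le K\delta(t)/s\qquad(t\ge0,\ s>0).
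\end{equation}
Taking $s=t$ shows that $r(t)=o(1/t)$, which proves (a).

For the remaining parts, note that $\|z_\infty-z'\|\le\|z(t)-z'\|$ for every $z'\in Z^*$. Hence $\delta\le2\dist(z,Z^*)$, and so
\begin{equation}\label{delta}
\delta\le C\big(\dist(x_1,X^*)+\|B\x\|+d\big).
\end{equation}

\smallskip
\noindent\textbf{Exponential convergence, part (b):} We apply Lemma \ref{l6} with $z^*=z_\infty$. Below, $t$ is sufficiently large and $\tau\ge1$ is a window length. The constants $C$ depend on neither. We abbreviate $r=r(t)$ and $\delta=\delta(t)$.

\emph{Step 1: the integral state.} We show that
\begin{equation}\label{lamclose}
\|\lambda(t)-\lambda_\infty\|\le C(r+\delta^2).
\end{equation}
Lemma \ref{l6} gives $\|\lambda-q\|=d\le C(r+\delta^2)$. Let $v=q-\lambda_\infty$ and suppose $v\neq0$. Near $\lambda_\infty$, the polyhedron $\Lambda^*$ coincides with a translate of its tangent cone. So there is $\rho>0$, independent of $t$, with $z'=z_\infty+(0,\rho v/\|v\|)\in Z^*$. Then
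\[
\rho^2=\|z_\infty-z'\|^2\le\|z(t)-z'\|^2=\delta^2-2\rho\,\ip{\lambda-\lambda_\infty}{v}/\|v\|+\rho^2 .
\]
Since $q$ is the projection of $\lambda$ onto $\Lambda^*$, we have $\ip{\lambda-\lambda_\infty}{v}\ge\|v\|^2$. Thus $\|v\|\le\delta^2/(2\rho)$, and \eqref{lamclose} follows.

\emph{Step 2: the residual after one window.} Let $\bar z$ be the point given by Lemma \ref{l6} for $z(t)$, and take $\bar w\in M(\bar z)$ with $\|\bar w\|\le C\delta^2$. In particular, $\|B\bar\x\|\le C\delta^2$. By \eqref{mono},
\[
\tfrac12\tfrac d{ds}\|z(s)-\bar z\|^2+\|B(\x(s)-\bar\x)\|^2\le\|\bar w\|\,\|z(s)-\bar z\| .
\]
Put $a=r+\tau\delta^2$. The inequality first gives $\|z(s)-\bar z\|\le\|z(t)-\bar z\|+\tau\|\bar w\|\le Ca$ on $[t,t+\tau]$. Integrating it then gives $\int_t^{t+\tau}\|B(\x-\bar\x)\|^2ds\le Ca^2$. Since $\tau\|B\bar\x\|^2\le Ca^2$, we obtain $\int_t^{t+\tau}\|\dot\lambda\|^2ds\le Ca^2$.

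Write $z(t+\tau)=(\x^+,\lambda^+)$. By \eqref{sub} with $\bm u=\x^+$,
\[
\Lag(z(t))-\Lag(\x^+,\lambda^+)\le\ip{\dot\x(t)}{\x^+-\x(t)}+\ip{\lambda(t)-\lambda^+}{B\x^+}\le Cra\le Ca^2 .
\]
Now \eqref{ident} and the monotonicity of the residual give $\tau r(t+\tau)^2\le Ca^2$. That is,
\begin{equation}\label{rec1}
r(t+\tau)\le C\big(\tau^{-1/2}r+\tau^{1/2}\delta^2\big).
\end{equation}

\emph{Step 3: the distance after one window.} Put $b=r+\delta^2$ and $\tilde\x=\frac1\tau\int_t^{t+\tau}\x\,ds\in\Om$. By \eqref{lamclose} at times $t$ and $t+\tau$,
\[
\|B\tilde\x\|=\|\lambda(t+\tau)-\lambda(t)\|/\tau\le Cb/\tau .
\]
By Jensen's inequality and \eqref{fejer}, $\Lag(\tilde\x,\lambda_\infty)\le\delta^2/(2\tau)$. Hence $f(\tilde\x)-F^*\le Cb/\tau$. By Lemma \ref{l1}, there is $u\in\Omega$ with $\|u-\tilde x_i\|\le Cb/\tau$ for all $i$, and then $F(u)-F^*\le Cb/\tau$. Since $\|u-x^*\|\le\delta+Cb$ is small, Assumption \ref{a2} gives $\dist(u,X^*)^2\le Cb/\tau$.

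We also have $\|\x^+-\tilde\x\|\le\tau r$, $\|B\x^+\|\le r$ and $d(t+\tau)\le Cb$. So \eqref{delta} at time $t+\tau$ yields $\delta(t+\tau)^2\le C(b/\tau+\tau^2b^2)$. For fixed $\tau$, we have $\tau^3b\le1$ once $t$ is large, and then
\begin{equation}\label{rec2}
\delta(t+\tau)^2\le C(r+\delta^2)/\tau .
\end{equation}

\emph{Step 4: contraction.} Define $W(t)=\delta(t)^2+\tau^{-3/4}r(t)$. Substituting $\delta^2\le W(t)$ and $r\le\tau^{3/4}W(t)$ into \eqref{rec1} and \eqref{rec2} gives
\[
W(t+\tau)\le C\tau^{-1/4}W(t).
\]
Fix $\tau$ so large that $C\tau^{-1/4}\le1/2$. Then $W(t+\tau)\le W(t)/2$ for all large $t$. As $W$ is nonincreasing, it decays exponentially. So do $\delta$ and $\mathcal E\le Cr$, which proves (b).

\smallskip
\noindent\textbf{Rates without Assumption \ref{a3}, part (c):} Let $t$ be large. Define $\bm\nu=-\nabla f(\x^*)-B\lambda_\infty\in N_{\Om}(\x^*)$ and $\Delta_i(x)=f_i(x)-f_i(x^*)-\ip{\nabla f_i(x^*)}{x-x^*}$. Then
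\[
E:=\Lag(\x,\lambda_\infty)=\sum_i\Delta_i(x_i)+\sum_i\ip{\nu_i}{x^*-x_i}+\tfrac12\|B\x\|^2,
\]
and all terms are nonnegative. By \eqref{fejer}, $E\le r\delta\le1$. Each $\Delta_i$ is nonnegative and has a locally Lipschitz gradient that vanishes at $x^*$. Evaluating $\Delta_i$ after one gradient step therefore gives $\|\nabla\Delta_i\|^2\le C\Delta_i$ near $x^*$. Consequently, for $u$ near $x^*$,
\begin{equation}\label{breg}
\Delta_i(u)\le C\big(\Delta_i(x_i)+\|u-x_i\|^2\big).
\end{equation}

Suppose first that all constraints are affine. The polyhedron $\{u\in\Omega:\ip{\nu_i}{u-x^*}=0\text{ for all }i\}$ contains $x^*$. The point $x_1$ violates its defining relations by at most $C(\|B\x\|+E)\le C\sqrt E$. By Hoffman's bound, the polyhedron contains a point $u$ with $\|u-x_i\|\le C\sqrt E$ for all $i$. Since $\sum_i\nu_i=-\nabla F(x^*)$, \eqref{breg} gives $F(u)-F^*=\sum_i\Delta_i(u)\le CE$. Assumption \ref{a2} then gives
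\begin{equation}\label{grow}
\dist(x_1,X^*)\le CE^{1/p}.
\end{equation}
Suppose instead that $F$ is strongly convex at a minimizer. That minimizer is then unique, so it is the limit $x^*$. Integration along a segment and \eqref{breg} give $\frac\omega2\|x_1-x^*\|^2\le\sum_i\Delta_i(x_1)\le CE$. So \eqref{grow} holds with $p=2$.

By \eqref{dual} with $z^*=z_\infty$, and since $d\le\delta$, we have $d^2\le Cr\delta$. Also $\|B\x\|^2\le2r\delta$. Thus \eqref{delta} and \eqref{grow} give $\delta\le C(r\delta)^{1/p}$, that is, $\delta^{p-1}\le Cr$. Combined with \eqref{shift}, this yields
\[
\delta(t+s)^{p-1}\le C\delta(t)/s .
\]
Hence, for large $j$, the time that $\delta$ needs to fall from $2^{-j}$ to $2^{-j-1}$ is at most $C2^{j(p-2)}$. Summing over $j$ gives exponential decay for $p=2$, and $\delta(t)=O(t^{-1/(p-2)})$ for $p>2$. \qed

\subsection{Proof of Proposition \ref{prop}}\label{sec:sharp}
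\noindent\textbf{Part (a):} For $k\ge1$, choose $t_k\ge k$ with $\varepsilon(t_k)\le8^{-k}$. Put
\[
v(t)=\sum_{k\ge1}2^{-k}t_k^{-1}e^{-t/t_k},\qquad x(t)=\int_t^\infty v\,ds .
\]
Define $\varphi$ by $\varphi=0$ on $(-\infty,0]$, $\varphi'(x(t))=v(t)$, and $\varphi'=v(0)$ on $[x(0),\infty)$. Then $\varphi'$ is continuous and $\varphi''(x(t))=-\dot v/v\in[0,1]$. So $\varphi$ is convex with a Lipschitz derivative. If all agents have cost $\varphi$ and start at $x(0)$, then $x_i(t)=x(t)$ solves \eqref{alg}. Finally,
\[
t_k\,\varphi(x(t_k))=t_k\int_{t_k}^\infty v^2ds\ge4^{-k}/(2e^2),
\]
which proves (a).

\smallskip
\noindent\textbf{Part (b):} The slow mechanism is the familiar one of two subspaces at a small angle \cite{DY1}. A category argument makes it recur infinitely often in one convex set in $\R^3$.

\emph{Step 1: the family of problems.} Write points of $\R^3$ as $(u,v,w)$. For a convex function $g:\R^2\to\R$, take
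\[
f_1=w,\quad\Omega_1=\{g(u,v)-w\le0\},\qquad f_2=0,\quad\Omega_2=\{v=0\},\qquad z(0)=0 .
\]
Here $\|B\x\|=\|x_1-x_2\|$ and $\|B\|=\sqrt2$. Let $\mathcal C$ consist of the convex $g$ with $g(0,0)<0$ and $g(u,0)\to\infty$ as $|u|\to\infty$. Each such problem has a minimizer, and the origin is a Slater point. The second condition on $g$ is equivalent to $g(\pm R,0)>g(0,0)$ for some $R>0$. Hence $\mathcal C$ is open in the completely metrizable space of convex functions with locally uniform convergence, and it is a Baire space.

Solutions depend continuously on $g$, uniformly on each interval $[0,\tau]$. Indeed, $r(0)=1$, so $\|z(t)\|\le t$, and the normal vectors in \eqref{inc} are bounded on $[0,\tau]$ by a constant $C_\tau$ independent of $g$. Suppose $|g-\tilde g|\le\epsilon$ on the disc of radius $\tau$. Then the state of agent 1 in either problem is within $\epsilon$ of the set $\Omega_1$ of the other problem. The corresponding normal vectors therefore satisfy $\ip{\nu-\tilde\nu}{x_1-\tilde x_1}\ge-2C_\tau\epsilon$. The other terms of $M$ are monotone and common to both problems, so $\frac d{dt}\|z-\tilde z\|^2\le4C_\tau\epsilon$.

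It follows that the sets
\[
\mathcal U_k=\Big\{g\in\mathcal C:\ \int_t^\infty\|B\x\|^2ds>k\,\varepsilon(t)\ \text{ for some }t\ge k\Big\},\qquad k\ge1,
\]
are open. Steps 2 to 4 show that they are dense.

\emph{Step 2: inserting an edge.} Fix $g\in\mathcal C$ and a neighborhood of it in $\mathcal C$. Let $u^*$ minimize $g(\cdot,0)$, with value $g^*$. Then $g$ has a subgradient $(0,\beta)$ at $(u^*,0)$, so $g\ge g^*+\beta v$. For $\sigma>0$, $|\theta|\le1$ and $|a-u^*|\le1$, define
\[
g_\theta(u,v)=\max\big\{g(u,v),\ g^*+\sigma+\beta v+\sigma|v-\theta(u-a)|\big\}.
\]
Since $0\le g_\theta-g\le\sigma(2+|v|+|u-u^*|)$, we can fix $\sigma$ so small that all these functions lie in the given neighborhood. Let $U$ be an open disc about $(u^*,0)$, of radius at most $1$, on which $g<g^*+\sigma+\beta v$. On $U$ the maximum equals its second entry. We only use values of $a$ with $(a,0)\in U$.

Let $x^a=(a,0,g^*+\sigma)$ and $z^a=(\bm1_2\otimes x^a,\lambda^*)$, where $\lambda^*\in\image B$ is determined by $B\lambda^*=\col\{(0,-\beta,0),(0,\beta,0)\}$. Then $z^a$ is an equilibrium for every $\theta$, and the normal vector of agent 1 there is $\nu^*=(0,\beta,-1)$.

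For $\theta\ne0$, it is the only equilibrium with $\lambda\in\image B$. Indeed, $x^a$ is the only minimizer. The subgradients of $g_\theta$ at $(a,0)$ are $(-\sigma\theta\gamma,\beta+\sigma\gamma)$ with $|\gamma|\le1$. Normals to $\Omega_2$ have zero first coordinate, so at an equilibrium $\gamma=0$. Thus the solution $z_\theta(t)$ for $g_\theta$ converges to $z^a$ by Lemma \ref{l2}.

The function $g_0$ does not depend on $a$. We fix $a$ so that $z^a\neq\lim_{t\to\infty}z_0(t)$. Since the distance to an equilibrium is nonincreasing, for every sufficiently small $\rho>0$ we have
\begin{equation}\label{away}
\|z_0(t)-z^a\|\ge2\rho\qquad\text{for all }t\ge0 .
\end{equation}

\emph{Step 3: dissipation near $z^a$.} Let $c_0>0$ be the distance from $(\beta,-1)$ to the union of the two lines spanned by $(\beta\pm\sigma,-1)$. Fix $\rho<c_0/4$ such that \eqref{away} holds and the closed disc of radius $\rho$ about $(a,0)$ lies in $U$. This choice does not depend on $\theta$.

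Suppose $\|z_\theta-z^a\|\le\rho$ and $r\le\rho$. Subtracting the equilibrium equation of agent 1 from its dynamics gives
\[
\nu^*-\nu=\dot x_1+(x_1-x_2)+\big(B(\lambda-\lambda^*)\big)_1,\qquad\nu\in N_{\Omega_1}(x_1).
\]
So $\|\nu^*-\nu\|\le4\rho<c_0$. Off the edge $\{v=\theta(u-a),\ w=g^*+\sigma+\beta v\}$, the last two coordinates of $\nu$ would be a multiple of $(\beta\pm\sigma,-1)$. Hence $x_1$ lies on the edge.

The part of the edge above $U$ is an open segment in $\Omega_1$ that contains $x_1$ and $x^a$. So both $\nu$ and $\nu^*$ are orthogonal to $x_1-x^a$. Normals to $\Omega_2$ are orthogonal to $x_2-x^a$, and the costs are linear. Therefore \eqref{mono} holds with equality, that is,
\begin{equation}\label{exact}
\tfrac12\tfrac d{dt}\|z_\theta-z^a\|^2=-\|B\x\|^2 .
\end{equation}

\emph{Step 4: density.} By \eqref{J}, $t\,r(t)^2\le J(0)\le\|z^a\|+2\|z^a\|^2$ for every $\theta$. So we can choose $\tau\ge k$, independent of $\theta$, with $r(\tau)\le\rho$ and $k\varepsilon(\tau)<\rho^2/2$. By \eqref{away} and continuous dependence, there is $\theta\neq0$ with $\|z_\theta(\tau)-z^a\|>\rho$. This distance decreases to zero, so it equals $\rho$ at some later time. From that time on \eqref{exact} holds, and hence
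\[
\int_\tau^\infty\|B\x\|^2ds\ge\rho^2/2>k\varepsilon(\tau).
\]
Thus $g_\theta\in\mathcal U_k$, and $\mathcal U_k$ is dense.

\emph{Step 5: differentiability.} We use the argument behind Klee's theorem that typical convex bodies are smooth \cite{Klee}. Let $\mathcal V_k$ consist of those $g\in\mathcal C$ that have, at some point of norm at most $k$, two subgradients at distance at least $1/k$. Along a convergent sequence of convex functions, subgradients are locally bounded and their limits are subgradients. So $\mathcal V_k$ is closed. By mollification, it has empty interior. By Baire's theorem, some $g$ lies in every $\mathcal U_k$ and in no $\mathcal V_k$. This $g$ is convex and differentiable, hence $C^1$, and it has the required property. \qed

\section{Example}
The following problem separates Theorem \ref{thm}(b) from results based on strong convexity or on an error bound. Let $m=n=2$, write points as $(u,v)$, and take
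\[
f_1=v,\quad\Omega_1=\{v\ge0\},\qquad f_2=0,\quad\Omega_2=\{v\ge u^2\}.
\]
The total cost is linear and $X^*=\{0\}$. On $\Omega\cap\{v\le1\}$ we have $F=v\ge(u^2+v^2)/2$. Assumptions \ref{a1}--\ref{a3} hold with $p=2$, so every trajectory converges exponentially.

The point $z=0$ is an equilibrium. For small $s>0$, start at $x_1=(s,0)$, $x_2=(s,s^2)$ and $\lambda=0$. Then $\dot x_1(0)=0$, $\|\dot x_2(0)\|\le s^2$ and $\|B\x(0)\|=s^2$. Hence
\[
r(0)\le\sqrt2\,s^2,\qquad\dist(z(0),Z^*)\ge s .
\]
So $M$ is not metrically subregular at $z=0$. Since $r$ is nonincreasing, halving the distance to $Z^*$ takes time at least $1/(2\sqrt2\,s)$. Consequently, no estimate $\dist(z(t),Z^*)\le Ce^{-\alpha t}\dist(z(0),Z^*)$ with fixed $C,\alpha>0$ holds near this equilibrium.

\section{Conclusion}
With smooth convex local constraints, constant gain integral feedback has the $o(1/t)$ rate of the centralized gradient flow, without time averaging. For $C^3$ data and individually regular local sets, it also converges exponentially under quadratic growth on the feasible set, even when no primal--dual error bound holds. The first rate is sharp and can fail for $C^1$ constraints. We have not determined how far Assumption \ref{a3} can be weakened, nor the exact rates for curved constraints under growth of order $p>2$. Discrete-time updates and directed graphs are also not treated here.

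\end{document}
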